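\documentclass[aps,pra,amsmath,amssymb,twocolumn]{revtex4-1}

\usepackage{amsthm}
\usepackage{dsfont}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\id}{\mathds{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ed}{\mathcal{E}_{\downarrow}}
\newcommand{\Er}{\mathcal{E}_{\downarrow}^{\mathrm{reg}}}
\newcommand{\sX}{\mathsf{X}}

\begin{document}

\title{Gaussian intrinsic entanglement versus R\'enyi-2 entanglement:\\ a sharp threshold at three modes per party}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Gaussian intrinsic entanglement of a Gaussian state is the mutual information that two parties can obtain by Gaussian measurements, conditioned on the most damaging Gaussian measurement of an eavesdropper. Mi\v{s}ta and Tatham conjectured that it always equals the Gaussian R\'enyi-2 entanglement of formation. We settle this conjecture. It holds whenever one party has at most two modes. When both have at least three it fails on an open set of states, even after regularization. Likewise, the intrinsic entanglement is monogamous on all Gaussian states if and only if the shared party has at most two modes. For any number of modes we give an exact criterion for equality and show that the two measures differ by at most a factor of two. Equality is restored by adjoining the time-reversed state, so the intrinsic entanglement is not additive. We also prove that, against Gaussian measurements on a Gaussian state, the eavesdropper gains nothing from non-Gaussian ones.
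\end{abstract}

\maketitle

Entanglement can be quantified by what it takes to prepare a state, or by the secrecy of the data that measurements on it produce. The first approach leads to convex roofs such as the entanglement of formation. The second leads to the intrinsic information \cite{MaurerWolf,GisinWolf}, the mutual information between Alice and Bob conditioned on whatever variable an eavesdropper, Eve, chooses to extract from her share. The two are related by an exchange of moves. In a convex roof Eve decomposes the state first, and the honest parties respond to each component. In the cryptographic setting they commit to their measurements, and Eve responds. It is natural to ask whether the order matters.

For Gaussian states this becomes a question about covariance matrices (CMs). A quantum CM is a real symmetric matrix with $V\geq i\Omega$, where $\Omega$ is the symplectic form and the vacuum has CM $\id$. It is pure if $\det V=1$. For a positive definite $\Sigma$ on $n_A+n_B$ modes, and a quantum CM $V$, put
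\begin{align}
\cI(\Sigma)&=\tfrac12\log\frac{\det\Sigma_A\det\Sigma_B}{\det\Sigma}\,,\\
\cD(V)&=\{\tau\ \text{real symmetric}:\ i\Omega\leq\tau\leq V\}\,,
\end{align}
with natural logarithms. The Gaussian R\'enyi-2 entanglement of formation \cite{GEOF,AGS} is
\begin{equation}\label{E2}
\cE_2(V)=\min_{\gamma\in\cD(V)\ \text{pure}}\ \tfrac12\log\det\gamma_A\,,
\end{equation}
where the minimized quantity also equals $\frac12\cI(\gamma)$. Using Schur complements and the matrix geometric mean, Lami, Hirche, Adesso and Winter proved that $\cE_2$ is monogamous \cite{LHAW} and additive \cite{LHAW2} for any number of modes.

Its cryptographic counterpart was introduced by Mi\v{s}ta and Tatham \cite{MT1,MT2}. A Gaussian measurement is specified by a quantum CM $\Gamma$, its seed, and its outcome has covariance $V+\Gamma$. By measuring a purification, Eve can leave $AB$ with any conditional CM in $\cD(V)$, up to taking limits (Appendix~\ref{app eve}). The Gaussian intrinsic entanglement is therefore
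\begin{equation}\label{GIE}
\Ed(V)=\sup_{\Gamma_A,\Gamma_B}\ \min_{\tau\in\cD(V)}\cI(\tau+\Gamma_A\oplus\Gamma_B)\,.
\end{equation}
Its regularization is $\Er(V)=\lim_N\Ed(V^{\oplus N})/N$.

Mi\v{s}ta and Tatham conjectured that $\Ed=\cE_2$ on all Gaussian states, and the equality was verified on several families \cite{MT1,MT2,MB}. It would give the monogamous measure $\cE_2$ a meaning in terms of secrecy. The strongest result so far is due to Lami, Mi\v{s}ta and Adesso \cite{LMA}. They showed that $\Ed$ and $\Er$ are at most $\cE_2$, and that $\Er$ bounds the key obtainable by Gaussian measurements and two-way public discussion. They also proved the conjecture for \emph{normal} CMs, those whose position--momentum correlations can be removed by local symplectic maps. These include all two-mode states, but not all states of $1+2$ modes.

In this Letter we settle the conjecture. It is true for all states with $\min\{n_A,n_B\}\leq2$ and has counterexamples for every other pair $(n_A,n_B)$. Monogamy of $\Ed$ breaks down at the same point. The obstruction is a time-reversal-odd phase in the noise, which two modes can always absorb and three cannot. We first show that Eve's problem is convex with respect to the geometric mean, and that her restriction to Gaussian measurements is immaterial. We then reduce the conjecture to the positivity of one matrix, and decide when that matrix can be made positive.

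\paragraph*{Eve's problem and the geometric mean.}
Every seed dominates a pure one, and local noise cannot increase mutual information, so pure seeds suffice in \eqref{GIE}. To include homodyne detection, let $\cW$ be the closure of the set of matrices $W=(\id+\Gamma)^{-1}$ with $\Gamma=\Gamma_A\oplus\Gamma_B$ pure, and define
\begin{equation}
\Sigma_W(\tau)=\id-W+W^{1/2}\tau W^{1/2},\quad \cI_W=\cI\circ\Sigma_W\,.
\end{equation}
For a finite seed $\Sigma_W(\tau)=W^{1/2}(\tau+\Gamma)W^{1/2}$, so that $\cI_W(\tau)=\cI(\tau+\Gamma)$. The function $\cI_W(\tau)$ is continuous on the compact set $\cW\times\cD(V)$, and hence
\begin{equation}\label{maxmin}
\Ed(V)=\max_{W\in\cW}\ \min_{\tau\in\cD(V)}\cI_W(\tau)\,.
\end{equation}

The geometric mean $M\#N=M^{1/2}(M^{-1/2}NM^{-1/2})^{1/2}M^{1/2}$ is symmetric and monotone in its arguments, and commutes with congruence and inversion \cite{Ando}. It is the midpoint of the geodesic from $M$ to $N$, and $\cI$ is convex along such geodesics \cite[Theorem~1]{LHAW2}. We call $\tau_0\in\cD(V)$ \emph{stationary} for a function $f$ if the derivative of $f$ at $\tau_0$ in the direction $\tau-\tau_0$ is nonnegative for all $\tau\in\cD(V)$.

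\begin{lemma}[Stationary attacks are optimal]\label{geo}
Let $W\in\cW$ or $W=\id$. Then $\Sigma_W(\cD(V))$ is closed under $\#$, and every stationary point of $\cI_W$ minimizes it on $\cD(V)$.
\end{lemma}

\begin{proof}
For a finite seed, the set is congruent to the set of real $\Sigma$ with $\Gamma+i\Omega\leq\Sigma\leq\Gamma+V$. Both endpoints are positive semidefinite, so monotonicity gives closure under $\#$. This passes to all of $\cW$ by compactness. For $W=\id$, write the uncertainty relation as $\tau\geq\Omega\tau^{-1}\Omega^T$, a condition preserved by $\#$. In each case the set contains the geodesic between any two of its points. Along a geodesic leaving the image of a stationary point, $\cI$ is convex and has nonnegative initial slope.
\end{proof}

A first consequence is superadditivity,
\begin{equation}\label{superadd}
\Ed(V\oplus V')\geq\Ed(V)+\Ed(V')\,.
\end{equation}
Indeed, let Alice and Bob use a product measurement. The sign flip $Z=\id\oplus(-\id)$ on the second system preserves $\cI$ and Eve's set of matrices $\Sigma$. She can therefore replace $\Sigma$ by the block diagonal matrix $\Sigma\#(Z\Sigma Z)$ at no loss. The same symmetrization is used in \cite{MishraWilde} for relative entropy measures. By \eqref{superadd}, the limit defining $\Er$ exists and $\Er\geq\Ed$.

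Definition \eqref{GIE} confines Eve to Gaussian measurements, which is hard to justify for an adversary. The restriction can be dropped.

\begin{thm}[Gaussian attacks suffice]\label{attack}
Let $\rho_{AB}$ be any state with finite second moments and CM $V$. Let $X_A,X_B$ be the outcomes of Gaussian measurements with seeds $\Gamma_A,\Gamma_B$, and let $Z$ be the outcome of an arbitrary measurement on a purifying system. Then
\begin{equation}\label{attack eq}
I(X_A:X_B|Z)\geq\min_{\tau\in\cD(V)}\cI(\tau+\Gamma_A\oplus\Gamma_B)\,.
\end{equation}
If $\rho_{AB}$ is Gaussian, Gaussian measurements of Eve approach equality.
\end{thm}

\begin{proof}
See Appendix~\ref{app eve}. The inverse of the conditional Fisher information matrix lies in the order interval used in Lemma~\ref{geo}. This makes the left-hand side decrease along a heat flow that ends at the right-hand side.
\end{proof}

Gaussian decompositions were recently shown to be optimal for the entanglement of formation and for R\'enyi versions of it \cite{GaoAdesso1,GaoAdesso2}. Theorem~\ref{attack} concerns the opposite order of moves, in which the measurement is fixed and mixed components can help Eve.

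\paragraph*{Stationarity at a pure state.}
We identify the phase space point $(x,p)$ with the complex vector $v=x+ip$. A real symmetric matrix $T$ then acts as
\begin{equation}
Tv=T^+v+T^-\bar v\,,
\end{equation}
with $T^+$ Hermitian and $T^-$ complex symmetric. Conjugation by $\Omega$ fixes $T^+$ and reverses the sign of $T^-$. For a complex matrix $k$, let $[k]\geq0$ be the sum of the outer products of its columns, regarded as real vectors. Then
\begin{equation}
[k]^+=\tfrac12kk^\dagger,\qquad[k]^-=\tfrac12kk^T,
\end{equation}
and every real positive semidefinite matrix is of this form.

The Cayley transform $\tau\mapsto T=(\tau-\id)(\tau+\id)^{-1}$ is an order isomorphism from $\{\tau>0\}$ onto $\{-\id<T<\id\}$. It sends $\Omega\tau^{-1}\Omega^T$ to $-\Omega T\Omega^T$. Thus $\tau$ is a quantum CM exactly when $T^+\geq0$, and is pure exactly when $T^+=0$. Applied to seeds, this shows that $\cW$ consists of the matrices with
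\begin{equation}\label{Wform}
W^+=\tfrac12\id,\qquad W^-=\tfrac12\big(P\oplus\overline{P'}\big)\,,
\end{equation}
where $P$ and $P'$ are symmetric contractions. Heterodyne detection is $P=P'=0$. We write $W_\Theta$ for the homodyne measurement in which $P=P'=\Theta$ is a symmetric unitary.

Appending vacuum modes changes none of our measures (Appendix~\ref{app eve}), so we may take $n_A=n_B$. Fix a pure $\gamma\in\cD(V)$. After local symplectic maps it is a product of two-mode squeezed vacua \cite{BoteroReznik}. That is, $\gamma=S^2$ with
\begin{equation}\label{schmidt}
S=e^H,\quad H^+=0,\quad H^-=\sX(r)\,,
\end{equation}
where $r\geq0$ is diagonal and $\sX(m)=\left(\begin{smallmatrix}0&m\\m^\dagger&0\end{smallmatrix}\right)$. The rank of $r$ is at most the original value of $\min\{n_A,n_B\}$. We put
\begin{equation}
\nu=\cosh2r,\qquad\mu=\tanh2r,\qquad t=\tanh r\,.
\end{equation}

Now use the coordinates $\tau=S(\id+T)(\id-T)^{-1}S$, centered at $\gamma$. Since $V\geq\gamma$, the coordinate of $V$ is $[k]$ for some $k$, which describes the noise that turns $\gamma$ into $V$. The set $\cD(V)$ becomes $\{T:T^+\geq0,\ T\leq[k]\}$. Writing $[k]-T=[l]$, the first condition reads $ll^\dagger\leq kk^\dagger$. Hence $\cD(V)$ consists of the points
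\begin{equation}\label{param}
T=[k]-[kC],\qquad\|C\|\leq1\,,
\end{equation}
with $C$ possibly rectangular. Unitary matrices $C$ give pure states.

Let $f$ be smooth, with $f(\tau)=f(\gamma)+\Tr(GT)+O(\|T\|^2)$. Set $g_+=k^\dagger G^+k$ and $g_-=k^T\overline{G^-}k$. At the point \eqref{param},
\begin{equation}\label{slope}
\Tr(GT)=\Tr g_+(\id-CC^\dagger)+\re\Tr g_-(\id-CC^T)\,.
\end{equation}

\begin{lemma}[First-order conditions]\label{first}
(a) If $\gamma$ minimizes $f$ among the pure elements of $\cD(V)$, then $g_-$ is real and positive semidefinite.
(b) If $g_-$ is real and positive semidefinite, then $\gamma$ is stationary for $f$ if and only if $g_++g_-\geq0$.
\end{lemma}

\begin{proof}
(a) For unitary $C$ the segment from $0$ to $T$ consists of pure elements of $\cD(V)$, so \eqref{slope} is nonnegative. Take a Takagi factorization $g_-=U\sigma U^T$, with $U$ unitary and $\sigma\geq0$ diagonal \cite{HJ}, and choose $C=\bar U$. This gives $\re\Tr g_-\geq\|g_-\|_1$, which forces $g_-\geq0$. A Hermitian symmetric matrix is real.

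(b) The set $\cD(V)$ is convex both in $\tau$ and in $T$, so stationarity means that \eqref{slope} is nonnegative for all contractions $C$. Since $\re c^Tg_-c\leq c^\dagger g_-c$ for every vector $c$, \eqref{slope} is at least $\Tr(g_++g_-)(\id-CC^\dagger)$. This proves sufficiency. For necessity take $C=\id-sQ$ with $Q\geq0$ and $s>0$ small. Then
\begin{equation}\label{move}
\Tr(GT)=2s\Tr(g_++g_-)Q+O(s^2)\,.\qedhere
\end{equation}
\end{proof}

We need four gradients, computed in Appendix~\ref{app pure}:
\begin{equation}\label{table}
\begin{array}{c|c|c}
f(\tau)&2G^+&2G^-\\ \hline
\frac12\cI(\tau)&0&\sX(\mu)\\[2pt]
\cI_{W_\Theta}(\tau),\ \ [\Theta,\mu]=0&\sX(\Theta\mu)&\sX(\mu)\\[2pt]
\frac12\log\det\frac{\tau_A+\id}{2}&\id\oplus t^2&\sX(t)\\[2pt]
\cI(\tau+\id)&t^2\oplus t^2&\sX(t)
\end{array}
\end{equation}
At $\gamma$, the first two functions equal $\sum_j\log\nu_j$ and the last two equal $\sum_j\log\frac{\nu_j+1}{2}$. The third is the min-entropy of $A$. We denote its minimum over the pure elements of $\cD(V)$ by $\cE_\infty(V)$.

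\begin{thm}[Hierarchy of measures]\label{hier}
For every quantum CM,
\begin{equation}
\tfrac12\cE_2\leq\cE_\infty\leq\Ed\leq\Er\leq\cE_2\,,
\end{equation}
and $\cE_2-\cE_\infty\leq\min\{n_A,n_B\}\log2$.
\end{thm}

\begin{proof}
The bound $\Er\leq\cE_2$ is Theorem~3 of \cite{LMA}. The comparisons between $\cE_2$ and $\cE_\infty$ follow from $\frac{\nu+1}{2}\geq\max\{\sqrt\nu,\frac\nu2\}$. To prove $\cE_\infty\leq\Ed$, let $\gamma$ attain $\cE_\infty(V)$, and let Alice and Bob heterodyne in the frame \eqref{schmidt}. The last two rows of \eqref{table} share the same $g_-$, which is real and positive semidefinite by Lemma~\ref{first}(a). In the last row $g_+\geq0$. So $\gamma$ is stationary for $\cI(\tau+\id)$, and by Lemma~\ref{geo} it is Eve's best attack. Its value is $\cE_\infty(V)$.
\end{proof}

To reach $\cE_2$, Alice and Bob must at least do so on the pure state $\gamma$ itself. This leaves them very little choice.

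\begin{lemma}[Rigidity of homodyne detection]\label{rigid}
For $\gamma$ as in \eqref{schmidt} and $W$ as in \eqref{Wform}, we have $\cI_W(\gamma)\leq\sum_j\log\nu_j-\Delta/8$, where
\begin{multline}\label{Delta}
2\Delta=\sum_{j,l}\mu_j\mu_l|P_{jl}-P'_{jl}|^2\\
+\sum_{R=P,P'}\Big(\Tr\mu^2(\id-RR^\dagger)+\tfrac12\big\|[\mu,R]\big\|_2^2\Big).
\end{multline}
\end{lemma}

\begin{proof} See Appendix~\ref{app pure}. \end{proof}

\begin{thm}[Criterion for equality]\label{crit}
Let $\gamma$ attain $\cE_2(V)$, bring it to the form \eqref{schmidt}, and let $k_A,k_B$ be the two row blocks of $k$. Then $k_A^T\mu k_B+k_B^T\mu k_A$ is real and positive semidefinite. Moreover, $\Ed(V)=\cE_2(V)$ if and only if some symmetric unitary $\Theta$ commuting with $\mu$ satisfies
\begin{equation}\label{crit eq}
k_A^T\mu k_B+k_B^T\mu k_A+k_A^\dagger\Theta\mu k_B+k_B^\dagger\mu\Theta^\dagger k_A\geq0\,.
\end{equation}
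\end{thm}

\begin{proof}
The first claim is Lemma~\ref{first}(a) for the first row of \eqref{table}. The matrix in \eqref{crit eq} is $2(g_-+g_+)$ for the second row. If it is positive semidefinite, Lemmas~\ref{geo} and~\ref{first} show that $\gamma$ minimizes $\cI_{W_\Theta}$, so $\Ed\geq\cE_2$.

Conversely, suppose $\Ed=\cE_2$ and let $W$ be optimal in \eqref{maxmin}. Then $\cE_2\leq\cI_W(\gamma)\leq\cE_2-\Delta/8$. Hence $\gamma$ minimizes $\cI_W$ and $\Delta=0$. By \eqref{Delta}, $P$ and $P'$ commute with $\mu$, and on its support they are equal and unitary. Extend this unitary by the identity to obtain $\Theta$. The unsqueezed modes are uncorrelated in $\Sigma_W(\gamma)$, both across $A:B$ and with the other modes, so they do not contribute to the gradient. Thus $\cI_W$ and $\cI_{W_\Theta}$ have the same gradient at $\gamma$, and Lemma~\ref{first}(b) gives \eqref{crit eq}.
\end{proof}

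\paragraph*{The threshold at three modes.}
When the squeezing parameters are distinct, $\Theta$ is diagonal. Alice and Bob then control one local oscillator phase for each squeezed pair. With two pairs this is always enough.

\begin{lemma}[Two phases suffice]\label{two}
Let $y,z$ be complex $2\times d$ matrices such that $y^Tz+z^Ty$ is real and positive semidefinite. Then there is a diagonal unitary $\Theta$ with
$y^Tz+z^Ty+y^\dagger\Theta z+z^\dagger\Theta^\dagger y\geq0$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app two}. The argument rests on the exceptional covering of $SO(4,\mathbb C)$ by $SL(2,\mathbb C)\times SL(2,\mathbb C)$, and uses one phase for each factor.
\end{proof}

With three pairs it is not enough. Let $\Lambda=\diag(1,2,3)$ and
\begin{equation}\label{adef}
a=\begin{pmatrix}2&i&-i\\-i&2&i\\i&-i&2\end{pmatrix},\qquad
F=\frac1{\sqrt2}\begin{pmatrix}\id&i\id\\\id&-i\id\end{pmatrix}.
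\end{equation}
The eigenvalues of $a$ are $2$ and $2\pm\sqrt3$. The $6\times6$ matrix $F$ is unitary and obeys $F^T\sX(\id)F=\id$. For $0<\varepsilon\leq\frac14$, define $S$ by \eqref{schmidt} with $\mu=\varepsilon\Lambda$, and put
\begin{equation}\label{example}
\begin{aligned}
k&=\sqrt{\varepsilon/2}\,\big(a^{-1/2}\oplus\Lambda^{-1}\bar a^{1/2}\big)F\,,\\
V_\varepsilon&=S\,(\id+[k])(\id-[k])^{-1}S\,.
\end{aligned}
\end{equation}
The quadratic form of $[k]$ at $(v,w)\in\mathbb C^3\oplus\mathbb C^3$ is
\begin{equation}\label{form}
\tfrac{\varepsilon}{4}\,\big|a^{-1/2}v+a^{1/2}\Lambda^{-1}\bar w\big|^2 .
\end{equation}
Thus $\|[k]\|\leq2\varepsilon<1$, and $V_\varepsilon\geq S^2$ is a quantum CM of $3+3$ modes.

\begin{prop}[A counterexample]\label{counter}
We have $\cE_2(V_\varepsilon)=-\frac12\sum_{j=1}^3\log(1-j^2\varepsilon^2)$. There is a constant $c>0$ such that, for all $0<\varepsilon\leq\frac14$ and $N\geq1$,
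\begin{equation}\label{gap}
\Ed\big(V_\varepsilon^{\oplus N}\big)\leq N\big(\cE_2(V_\varepsilon)-c\,\varepsilon^2\big)\,.
\end{equation}
\end{prop}

\begin{proof}
For the first row of \eqref{table} we find $g_+=0$ and $g_-=\frac{\varepsilon^2}{4}\id$. By Lemma~\ref{first}(b), and Lemma~\ref{geo} with $W=\id$, the state $\gamma=S^2$ attains $\cE_2(V_\varepsilon)$. This gives the stated value. For the second row,
\begin{equation}\label{gY}
g_++g_-=\frac{\varepsilon^2}{4}F^\dagger\begin{pmatrix}\id&Y\\Y^\dagger&\id\end{pmatrix}F,\quad Y=a^{-1/2}\Theta\,\bar a^{1/2}.
\end{equation}
This is positive semidefinite only if $\|Y\|\leq1$. Here $\Theta=\diag(\theta)$, and $\Tr Y^\dagger Y=\theta^\dagger(a\circ a^{-1})\theta$, where $\circ$ is the entrywise product. Write $a=2\id+iE$ with $E$ real, and let $J$ be the all-ones matrix. From $E^2=J-3\id$ and $EJ=0$ we get $a^{-1}=2\id-iE-\frac12J$, and so
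\begin{equation}\label{hadamard}
a\circ a^{-1}=2\id+J-\tfrac i2E\ \geq\ \big(2-\tfrac{\sqrt3}{2}\big)\id\,.
\end{equation}
Therefore $\Tr Y^\dagger Y>3$ for all phases, and Theorem~\ref{crit} gives $\Ed(V_\varepsilon)<\cE_2(V_\varepsilon)$. The uniform bound \eqref{gap}, which covers joint measurements on many copies, is proved in Appendix~\ref{app many}.
\end{proof}

Fiedler's inequality says that $a\circ a^{-1}\geq\id$ for every positive definite $a$ \cite{HJ}. For real $a$ the all-ones vector saturates it. In \eqref{adef} the product $a_{12}a_{23}a_{31}=-i$ is not real and is unchanged by phase rotations of the modes. No choice of local oscillators can remove it.

\begin{thm}[Resolution of the Mi\v{s}ta--Tatham conjecture]\label{main}
(a) If $\min\{n_A,n_B\}\leq2$, then $\Ed=\Er=\cE_2$ for every quantum CM.
(b) If $\min\{n_A,n_B\}\geq3$, then $\Ed\leq\Er<\cE_2$ on a nonempty open set of quantum CMs.
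\end{thm}

\begin{proof}
(a) At most two entries of $\mu$ are nonzero. Apply Lemma~\ref{two} to the corresponding rows of $k_A$ and $\mu k_B$, padded with zero rows if necessary. Then use Theorems~\ref{crit} and~\ref{hier}.

(b) Let $V$ be $V_\varepsilon$ with vacuum modes appended, so that $\Er(V)<\cE_2(V)$. If $V'>V$, Eve's set of attacks grows and $\Er(V')\leq\Er(V)$. By compactness, $\cE_2$ is lower semicontinuous. The strict inequality therefore holds for all $V'>V$ close to $V$.
\end{proof}

By \eqref{gap} and additivity of $\cE_2$, the difference $\cE_2-\Ed$ can grow linearly with the number of modes. The additive bound in Theorem~\ref{hier} thus has the right order.

\paragraph*{Additivity and monogamy.}
Time reversal flips all momenta, and we denote the resulting CM by $\overline V$. It leaves $\Ed$, $\Er$ and $\cE_2$ unchanged, but it conjugates the phase responsible for the gap. The two phases cancel when the states are measured together. This recalls the advantage of antiparallel spins and phase-conjugate modes in state estimation \cite{GisinPopescu,CerfIblisdir}.

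\begin{cor}[Time reversal restores equality]\label{reverse}
For every quantum CM,
\begin{equation}
\Ed\big(V\oplus\overline V\big)=\Er\big(V\oplus\overline V\big)=2\,\cE_2(V)\,.
\end{equation}
Consequently neither $\Ed$ nor $\Er$ is additive.
\end{cor}

\begin{proof}
Pair each mode $(x,p)$ with its copy $(x',p')$. The CM $V\oplus\overline V$ is invariant under $(x,p,x',p')\mapsto(x',-p',x,-p)$. The commuting quadratures $(x+x')/\sqrt2$ and $(p-p')/\sqrt2$ are even under this map. Their conjugates $(p+p')/\sqrt2$ and $(x'-x)/\sqrt2$ are odd. Even and odd quadratures are uncorrelated, so $V\oplus\overline V$ is normal. Theorem~4 of \cite{LMA} states that $\Ed=\Er=\cE_2$ on normal CMs, and $\cE_2$ is additive \cite{LHAW2}. For the last claim take $V=V_\varepsilon$.
\end{proof}

Finally, consider the monogamy inequality
\begin{equation}\label{mono}
\Ed(A:B_1\ldots B_m)\geq{\sum}_{j=1}^m\Ed(A:B_j)\,.
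\end{equation}

\begin{cor}[Monogamy of Gaussian intrinsic entanglement]\label{monocor}
(a) Inequality \eqref{mono} holds for all Gaussian states with $n_A\leq2$, whatever the number and size of the other parties.
(b) For every $n_A\geq3$ it can be violated, with three single-mode parties $B_j$.
(c) It holds for all Gaussian states if its left-hand side is doubled.
\end{cor}

\begin{proof}
The measure $\cE_2$ obeys \eqref{mono} for any number of modes \cite{LHAW}. With Theorems~\ref{main}(a) and~\ref{hier} this gives (a) and (c). For (b), Appendix~\ref{app many} splits Bob's side of $V_\varepsilon$ into three modes such that $\sum_j\cE_2(A:B_j)\geq7\varepsilon^2-O(\varepsilon^3)$. Each term equals $\Ed(A:B_j)$ by Theorem~\ref{main}(a). On the other hand, \eqref{gap} gives $\Ed(A:B_1B_2B_3)\leq(7-c)\varepsilon^2+O(\varepsilon^4)$. Take $\varepsilon$ small, and append vacuum modes to $A$ if $n_A>3$.
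\end{proof}

\paragraph*{Conclusions.}
The Gaussian R\'enyi-2 entanglement has an exact meaning as intrinsic information obtained by Gaussian measurements, against an adversary who may perform any measurement. A single copy of the state suffices when one party has at most two modes. In general one takes the state together with its time reverse. Once both parties hold three modes, copies of the state alone can fall short. The order of moves then matters, and the intrinsic entanglement loses both additivity and monogamy.

We have not determined the worst ratio $\Ed/\cE_2$. Our results place its infimum in $[\frac12,1)$, and we made no attempt to optimize the constant in \eqref{gap}. It would also be interesting to know whether pairing a state with its time reverse can raise the distillable Gaussian key itself, and not only this upper bound on it.

\clearpage
\onecolumngrid
\appendix

\section*{Appendix: Remaining proofs}

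Throughout, $M/N$ denotes the Schur complement of the principal block $N$ in $M$. We use the standard fact that the conditional CM after a Gaussian measurement on a subsystem is a quantum CM, and is pure if the state and the seed are pure \cite{GiedkeCirac}.

\section{Gaussian and non-Gaussian attacks (Theorem \ref{attack})}\label{app eve}

\emph{Agreement with the original definition.} In \cite{MT1,LMA} one takes any pure extension $\gamma_{ABE}$ of $V$. Eve then minimizes, over all seeds $\Gamma_E$, the log-determinant conditional mutual information of $\gamma_{ABE}+\Gamma_A\oplus\Gamma_B\oplus\Gamma_E$. This quantity equals $\cI(\tau+\Gamma_A\oplus\Gamma_B)$, where
\begin{equation*}
\tau=(\gamma_{ABE}+0\oplus\Gamma_E)\big/(\gamma_E+\Gamma_E)\in\cD(V)\,.
\end{equation*}
To obtain \eqref{GIE} we check that these $\tau$ are dense in $\cD(V)$. Put $V$ in Williamson form, with symplectic eigenvalues $\eta_j$. Every $\tau\in\cD(V)$ equals the vacuum on the modes with $\eta_j=1$, and these are uncorrelated with the rest. So we may assume that all $\eta_j>1$. A pure extension is $\left(\begin{smallmatrix}V&K\\K&V\end{smallmatrix}\right)$ with $K=\bigoplus_j(\eta_j^2-1)^{1/2}\diag(1,-1)$, and $K(V+i\Omega)^{-1}K=V+i\Omega$. If $\tau\in\cD(V)$ and $\tau<V$, then $V-\tau\leq V+i\Omega$. Hence $\Gamma_E=K(V-\tau)^{-1}K-V$ satisfies $\Gamma_E\geq i\Omega$, and this seed produces $\tau$. Such $\tau$ are dense, as one sees by mixing with $\id$.

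\emph{Vacuum modes.} Append vacuum modes $A'$ to Alice's side. Then $\cD(V\oplus\id)=\cD(V)\oplus\id$, so $\cE_2$ and $\cE_\infty$ are unchanged. For a joint seed $\Gamma_{AA'}$, the outcome $X_{A'}$ is independent of $X_B$. Conditioning on it replaces the seed by the quantum CM $(\Gamma_{AA'}+0\oplus\id)/(\Gamma_{A'}+\id)$ on $A$, which does not depend on $\tau$. So $\Ed$ and $\Er$ are unchanged as well.

We now turn to non-Gaussian attacks. The quadratures $R$ of an $n$-mode system are normalized by $[R_j,R_l]=2i\Omega_{jl}$. Let $\omega$ be the centered Gaussian state with CM $\Gamma$, and let $D_x$ be the displacement by $x$. Measuring a state $\sigma$ with seed $\Gamma$ gives the density
\begin{equation*}
q(x)=(4\pi)^{-n}\Tr\big(\sigma D_x\omega D_x^\dagger\big)\,,
\end{equation*}
whose Fisher information matrix is $J=\int\nabla q\,\nabla q^T/q$. The next lemma is the Yuen--Lax bound \cite{YuenLax}, with the roles of state and seed exchanged.

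\begin{lemma}\label{fisher}
Let $L=\Gamma+i\Omega$. For every state $\sigma$ we have $LJL\leq L$.
\end{lemma}

\begin{proof}
Fix a complex vector $w$, and put $O=w^TR$ and $u=Lw$. The derivative of $D_x\omega D_x^\dagger$ at $x=0$ in the complex direction $u$ is $O\omega$. Indeed, both operators have characteristic function $i\,\xi^Tu\,e^{-\xi^T\Gamma\xi/2}$. By the Cauchy--Schwarz inequality,
\begin{equation*}
|u^T\nabla q(x)|^2\leq q(x)\,(4\pi)^{-n}\Tr\big(\sigma D_xO\omega O^\dagger D_x^\dagger\big)\,.
\end{equation*}
Divide by $q$ and integrate. The completeness relation for displacements gives $u^\dagger Ju\leq\Tr(O\omega O^\dagger)=w^\dagger Lw$.
\end{proof}

For $J>0$ the conclusion is equivalent to $J^{-1}\geq L$. We combine it with a heat flow argument of the kind introduced by Stam \cite{Stam}. Related uses of the method appear in \cite{LiuViswanath,DePalmaTrevisan}.

\begin{proof}[Proof of Theorem \ref{attack}]
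Put $\Gamma=\Gamma_A\oplus\Gamma_B$ and $\mathcal C=\cD(V)+\Gamma$. Let $K=\tau_*+\Gamma$ minimize $\cI$ on $\mathcal C$.

\emph{Step 1: a consequence of minimality.} We claim that
\begin{equation}\label{variational}
\Tr K_A\Sigma_A^{-1}+\Tr K_B\Sigma_B^{-1}\leq\Tr K\Sigma^{-1}\qquad\text{for all }\Sigma\in\mathcal C\,.
\end{equation}
The inverses of the elements of $\mathcal C$ are the real $J$ with $J\geq(V+\Gamma)^{-1}$ and $LJL\leq L$, and these form a convex set. So the curve $\big((1-\lambda)K^{-1}+\lambda\Sigma^{-1}\big)^{-1}$ stays in $\mathcal C$ for $0\leq\lambda\leq1$. The gradient of $\cI$ at $K$ is $\frac12M$, with $M=K_A^{-1}\oplus K_B^{-1}-K^{-1}$, and $\Tr MK=0$. Differentiating at $\lambda=0$ gives $\Tr(MK\Sigma^{-1}K)\leq0$, that is,
\begin{equation*}
\Tr\big[K(K_A^{-1}\oplus0)K\,\Sigma^{-1}\big]+\Tr\big[K(0\oplus K_B^{-1})K\,\Sigma^{-1}\big]\leq\Tr K\Sigma^{-1}.
\end{equation*}
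Use $\Sigma^{-1}\geq\Sigma_A^{-1}\oplus0$ in the first term and $\Sigma^{-1}\geq0\oplus\Sigma_B^{-1}$ in the second. This proves \eqref{variational}.

\emph{Step 2: the flow stays in $\mathcal C$.} Eve's measurement decomposes $\rho_{AB}$ into conditional states $\rho_z$, almost all of which have finite second moments. Let $X=(X_A,X_B)$, let $Y$ be an independent centered Gaussian vector with covariance $K$, and put $X^s=X+\sqrt s\,Y$ for $s>0$. Let $J^s$ be the Fisher information matrix of $X^s$ given $Z=z$, averaged over $z$. It is finite, being at most $(sK)^{-1}$.

Mix $\rho_z$ with the centered Gaussian state of CM $\tau_*$ on beam splitters of transmissivity $1/(1+s)$, and measure the output with seed $\Gamma$. Comparing characteristic functions, the outcome has the law of $X^s/\sqrt{1+s}$ given $Z=z$. Lemma~\ref{fisher} thus applies to this law, and its conclusion survives averaging over $z$. The total covariance of $X^s/\sqrt{1+s}$ is at most $V+\Gamma$. So the Cram\'er--Rao inequality and operator convexity of the inverse give $(1+s)J^s\geq(V+\Gamma)^{-1}$. Together,
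\begin{equation*}
\Sigma^s:=\big((1+s)J^s\big)^{-1}\in\mathcal C\,.
\end{equation*}

\emph{Step 3: monotonicity.} Let $(\varphi_A,\varphi_B)$ be the gradient of the conditional log-density of $X^s$, evaluated at $X^s$. Given $X^s_A$ and $Z$, the mean of $\varphi_A$ is the corresponding gradient for the marginal $X^s_A$, and the mean of $\varphi_B$ is zero. The averaged Fisher information matrix of $X_A^s$ is therefore at most the covariance of $\varphi_A+\Phi\varphi_B$, for any constant matrix $\Phi$. The best choice of $\Phi$ gives the Schur complement $J^s/J^s_B=\big((1+s)\Sigma^s_A\big)^{-1}$. The same holds with $A$ and $B$ exchanged.

De Bruijn's identity \cite{Stam,Barron} states that
\begin{equation*}
h(X^s|Z)=h(X|Z)+\frac12\int_0^s\Tr(KJ^u)\,du\,,
\end{equation*}
and similarly for each marginal. All entropies are finite, because the densities are uniformly bounded and the second moments are finite. Hence, by \eqref{variational},
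\begin{equation*}
I(X^s_A:X^s_B|Z)-I(X_A:X_B|Z)\leq\int_0^s\frac{\Tr K_A(\Sigma^u_A)^{-1}+\Tr K_B(\Sigma^u_B)^{-1}-\Tr K(\Sigma^u)^{-1}}{2(1+u)}\,du\leq0\,.
\end{equation*}

\emph{Step 4: the endpoint.} The entropy $h(X^s|Z)$ lies between the entropies of Gaussians with covariances $sK$ and $sK+V+\Gamma$, and likewise for the marginals. Thus $I(X^s_A:X^s_B|Z)\to\cI(K)$ as $s\to\infty$, which proves \eqref{attack eq}. The claim about equality follows from the first paragraph of this Appendix.
\end{proof}

\section{Measurements on a pure state (Eq.~\eqref{table} and Lemma \ref{rigid})}\label{app pure}

\emph{The gradients.} Since $\tau=\gamma+2STS+O(\|T\|^2)$, we have $G=2S(\nabla f)S$. Also $2\nabla\cI(\Sigma)=\Sigma_A^{-1}\oplus\Sigma_B^{-1}-\Sigma^{-1}$. For $\Theta=\id$ all matrices split over the squeezed pairs, and then over positions and momenta. Let $\sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. On the positions of one pair,
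\begin{equation*}
S=(\id+t\sigma)\cosh r,\qquad\gamma=\nu(\id+\mu\sigma),\qquad\nu+1=2\cosh^2r\,.
\end{equation*}
The position blocks of $G$ for the four rows of \eqref{table} are, in order,
\begin{equation*}
\frac12\Big(\frac\gamma\nu-\id\Big)=\frac\mu2\sigma,\qquad
\frac\gamma\nu-\id=\mu\sigma,\qquad
\frac{S\diag(1,0)S}{\nu+1}=\frac12\begin{pmatrix}1&t\\t&t^2\end{pmatrix},\qquad
\frac{\gamma}{\nu+1}-\gamma(\gamma+\id)^{-1}=\frac{t^2\id+t\sigma}{2}\,.
\end{equation*}
In the second row the momentum block is zero. In the other rows it is the position block with the off-diagonal signs reversed. The matrices $2G^\pm$ are the sum and the difference of the two blocks, which gives \eqref{table} for $\Theta=\id$.

A symmetric unitary commuting with $\mu$ can be written as $\Theta=UU^T$, with $U$ unitary and commuting with $\mu$, by Takagi factorization on each eigenspace. The local passive map $O=U\oplus\bar U$ commutes with $S$ and carries $W_{\id}$ to $W_\Theta$. It sends $G^+$ to $OG^+O^\dagger=\frac12\sX(\Theta\mu)$ and $G^-$ to $OG^-O^T=G^-$.

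\begin{proof}[Proof of Lemma \ref{rigid}]
By continuity we may assume that the seeds are finite and pure. Let $M$ be the real symmetric map $v\mapsto\mu\bar v$. Then $\gamma=\left(\begin{smallmatrix}\nu&\nu M\\\nu M&\nu\end{smallmatrix}\right)$ and $\nu-\nu M^2=\nu^{-1}$. After Bob's measurement, Alice holds the CM $\tilde\gamma=(\gamma+0\oplus\Gamma_B)/(\nu+\Gamma_B)$. It is pure, and the block inversion formula gives
\begin{equation*}
\tilde\gamma^{-1}=\nu^{-1}+M(\nu^{-1}+\Gamma_B)^{-1}M\,.
\end{equation*}
Using $\det\tilde\gamma=1$, and taking determinants on Alice's real phase space, we find
\begin{equation*}
\cI_W(\gamma)=\frac12\log\frac{\det(\nu+\Gamma_A)}{\det(\tilde\gamma+\Gamma_A)}
=\sum_j\log\nu_j-\frac12\log\det\Big[\id+(\nu^{-1}+\Gamma_A^{-1})^{-1}M(\nu^{-1}+\Gamma_B)^{-1}M\Big].
\end{equation*}
Since $\nu\geq\id$, we have $(\nu^{-1}+\Gamma_A^{-1})^{-1}\geq\id-W_A$ and $(\nu^{-1}+\Gamma_B)^{-1}\geq W_B$. The determinant is monotone in each of these two factors. The eigenvalues of $(\id-W_A)MW_BM$ lie in $[0,1]$, where $\log(1+x)\geq x/2$. The subtracted term is therefore at least
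\begin{equation*}
\frac14\Tr\big[(\id-W_A)MW_BM\big]=\frac18\Big(\sum_j\mu_j^2-\re\sum_{j,l}\mu_j\mu_lP_{jl}\overline{P'_{jl}}\Big),
\end{equation*}
where we used $(MW_BM)^+=\frac12\mu^2$ and $(MW_BM)^-=\frac12\mu P'\mu$. The bracket equals $\Delta$. To see this, substitute
\begin{equation*}
2\re P_{jl}\overline{P'_{jl}}=|P_{jl}|^2+|P'_{jl}|^2-|P_{jl}-P'_{jl}|^2,
\end{equation*}
then write $2\mu_j\mu_l=\mu_j^2+\mu_l^2-(\mu_j-\mu_l)^2$ in the first two resulting sums, and use the symmetry of $P$ and $P'$.
\end{proof}

\section{Two squeezed pairs (Lemma \ref{two})}\label{app two}

Put $\beta=y^Tz+z^Ty$. For $c\in\mathbb C^d$ and real $\phi$, define
\begin{equation*}
M(c)=\begin{pmatrix}(yc)_1&-(zc)_2\\(yc)_2&(zc)_1\end{pmatrix},\qquad
\sigma_\phi=\begin{pmatrix}0&e^{-i\phi}\\e^{i\phi}&0\end{pmatrix}.
\end{equation*}
With $\Theta=\diag\big(e^{i(\chi-\phi)},-e^{i(\chi+\phi)}\big)$, multiplying out gives
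\begin{equation}\label{spinor}
c^T\beta c=2\det M(c),\qquad
c^\dagger\big(y^\dagger\Theta z+z^\dagger\Theta^\dagger y\big)c=\Tr\big[M(c)^\dagger\sigma_\phi M(c)\sigma_\chi\big].
\end{equation}
Let $\langle\cdot,\cdot\rangle$ be the nondegenerate symmetric bilinear form on complex $2\times2$ matrices with $\langle M,M\rangle=2\det M$. By hypothesis it is real and positive semidefinite on the real subspace $\mathcal K=M(\mathbb R^d)$.

\emph{The positive definite case.} Suppose the form is positive definite on $\mathcal K$. An orthonormal basis of $\mathcal K$ extends to an orthonormal basis of the whole complex space. The quaternions $\mathbb H=\mathbb R\cdot SU(2)$ are the real span of another such basis. The complex linear map taking the second basis to the first is orthogonal, and it has determinant one after a change of sign of one basis vector if necessary. Every element of $SO(4,\mathbb C)$ has the form $M\mapsto gMh$ with $g,h\in SL(2,\mathbb C)$ \cite{FultonHarris}. Therefore
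\begin{equation*}
M(c)=g\,q(c)\,h\,,
\end{equation*}
where $q$ is complex linear and $q(\mathbb R^d)\subseteq\mathbb H$. On $\mathbb H$ we have $\langle q,q'\rangle=\Tr q^\dagger q'$. Extending sesquilinearly, $c^\dagger\beta c=\Tr q(c)^\dagger q(c)$ for every complex $c$.

The real function $\Tr(g^\dagger\sigma_\phi g)$ changes sign under $\phi\mapsto\phi+\pi$, so it vanishes for some $\phi$. For this $\phi$ the matrix $g^\dagger\sigma_\phi g$ is Hermitian and traceless with determinant $-1$, hence unitary. In the same way choose $\chi$ so that $h\sigma_\chi h^\dagger$ is unitary. Then
\begin{equation*}
\big|\Tr\big[M(c)^\dagger\sigma_\phi M(c)\sigma_\chi\big]\big|
=\big|\Tr\big[q(c)^\dagger(g^\dagger\sigma_\phi g)\,q(c)\,(h\sigma_\chi h^\dagger)\big]\big|
\leq\Tr q(c)^\dagger q(c)=c^\dagger\beta c\,.
\end{equation*}
By \eqref{spinor} this proves the lemma in this case.

\emph{The general case.} Write $\mathcal K=\mathcal K_0\oplus\mathcal K_1$, where $\mathcal K_0$ is the kernel of the form restricted to $\mathcal K$. The complex span of $\mathcal K_1$ is nondegenerate, and so is its orthogonal complement. That complement contains the complex span of $\mathcal K_0$, which is totally isotropic. Choose a complex basis $f_j$ of the latter, and complete it to hyperbolic pairs within the complement. This gives vectors $f'_j$ orthogonal to $\mathcal K_1$ with $\langle f_j,f'_l\rangle=\delta_{jl}$ and $\langle f'_j,f'_l\rangle=0$.

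For $\delta>0$, let $\iota_\delta$ be the real linear map that fixes $\mathcal K_1$ and sends $\sum_j\alpha_jf_j\in\mathcal K_0$ to $\sum_j(\alpha_jf_j+\delta\bar\alpha_jf'_j)$. It adds $2\delta\sum_j|\alpha_j|^2$ to the quadratic form, which is thus real and positive definite on $\iota_\delta\mathcal K$. The map $\iota_\delta\circ M$ on $\mathbb R^d$ corresponds to matrices $y_\delta,z_\delta$ that tend to $y,z$ as $\delta\to0$. The first case supplies a diagonal unitary $\Theta_\delta$ for each $\delta$, and any limit point of these works for $y,z$. \qed

\section{The counterexample (Proposition \ref{counter} and Corollary \ref{monocor})}\label{app many}

All constants implied by $O(\cdot)$ in this Appendix are absolute. Errors in matrices are measured in operator norm.

\begin{proof}[Proof of \eqref{gap}]
For $N$ copies, the matrices $S,k,a,\Lambda,F$ are tensored with $\id_N$. Write $e=\cE_2(V_\varepsilon)$. Every $\tau\in\cD(V_\varepsilon^{\oplus N})$ has $-\Omega[k]\Omega^T\leq T\leq[k]$, so $\|T\|\leq2\varepsilon\leq\frac12$. Consequently $\tau=\id+O(\varepsilon)$ and $\tau^{-1}=O(1)$. The same two estimates hold for $\Sigma_W(\tau)$, whenever $0\leq W\leq\id$.

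\emph{Step 1: Eve's reply to homodyne detection.} Let $\Theta=\Theta_1\oplus\Theta_2\oplus\Theta_3$, where the $\Theta_j$ are symmetric $N\times N$ unitaries. Equation \eqref{gY} still holds, and by \eqref{hadamard},
\begin{equation*}
\Tr Y^\dagger Y=\sum_{j,l=1}^3(a\circ a^{-1})_{jl}\Tr\big(\Theta_j^\dagger\Theta_l\big)\geq3N\Big(2-\frac{\sqrt3}{2}\Big).
\end{equation*}
Take
\begin{equation*}
Q=F^\dagger\begin{pmatrix}-Y\\\id\end{pmatrix}\begin{pmatrix}-Y\\\id\end{pmatrix}^{\!\dagger}F,\qquad\text{so that}\qquad
\Tr(g_++g_-)Q=\frac{\varepsilon^2}{4}\big(3N-\Tr Y^\dagger Y\big)\leq-\frac{\varepsilon^2N}{10}\,.
\end{equation*}
Since $\|Y\|\leq2+\sqrt3$, we have $0\leq Q\leq15\,\id$. For $0<s\leq\frac1{15}$, the contraction $C=\id-sQ$ defines an attack through \eqref{param}, with $T=O(s\varepsilon)$. The remainder in \eqref{move} is $O(s^2\varepsilon^2N)$, because $g_\pm=O(\varepsilon^2)$. The Taylor remainder of $\cI_{W_\Theta}$ is $O(N\|T\|^2)$, because all matrices under the determinants are bounded together with their inverses. Hence
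\begin{equation*}
\cI_{W_\Theta}(\tau)\leq Ne-\frac{s\varepsilon^2N}{5}+O(s^2\varepsilon^2N)\,.
\end{equation*}
Fixing a small absolute $s$, we obtain an attack $\tau_\Theta$ with $\cI_{W_\Theta}(\tau_\Theta)\leq Ne-c_1\varepsilon^2N$, where $c_1>0$ is absolute.

\emph{Step 2: dependence on the measurement.} Let $W=W_A\oplus W_B$ satisfy $0<W<\id$, and put $\Gamma=W^{-1}-\id$. Let $\xi=O(\varepsilon)$ be the off-diagonal block of $\tau$. By the block inversion formula, the gradient of $\cI(\tau+\Gamma)$ with respect to $W_A$ is
\begin{equation*}
\frac12\,\Phi^T\xi\,\big[(\tau+\Gamma)^{-1}\big]_B\,\xi^T\Phi,\qquad
\Phi=(\tau_A+\Gamma_A)^{-1}W_A^{-1}=\id-(\tau_A+\Gamma_A)^{-1}(\tau_A-\id)\,.
\end{equation*}
This is $O(\varepsilon^2)$, and so is the gradient with respect to $W_B$. Integrating along a segment and passing to the closure,
\begin{equation}\label{lipschitz}
|\cI_W(\tau)-\cI_{W'}(\tau)|=O\big(\varepsilon^2\|W-W'\|_1\big)\qquad\text{for all }W,W'\in\cW\,.
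\end{equation}

\emph{Step 3: rounding to homodyne detection.} Let $W\in\cW$ be arbitrary, and write the quantity in \eqref{Delta} as $\Delta=\varepsilon^2N\delta$. Let $P_0$ be the part of $P$ that is block diagonal with respect to the three eigenspaces of $\Lambda\otimes\id_N$. The eigenvalues of $\Lambda$ are at least one and differ by at least one, so \eqref{Delta} gives
\begin{equation*}
\|P-P'\|_2^2\leq2N\delta,\qquad\|P-P_0\|_2^2\leq4N\delta,\qquad3N-\|P\|_2^2\leq2N\delta\,.
\end{equation*}
Take a Takagi factorization $U_j\sigma_jU_j^T$ of each block of $P_0$, and put $\Theta_j=U_jU_j^T$. Since $0\leq\sigma_j\leq\id$, we have $\|\Theta-P_0\|_2^2\leq3N-\|P_0\|_2^2\leq6N\delta$. It follows that $\|W-W_\Theta\|_2=O(\sqrt{N\delta})$, and hence $\|W-W_\Theta\|_1=O(N\sqrt\delta)$.

\emph{Step 4: conclusion.} Eve can use either $\gamma$ or $\tau_\Theta$. By Lemma~\ref{rigid} and \eqref{lipschitz}, there is an absolute constant $c_2$ such that
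\begin{equation*}
\min_\tau\cI_W(\tau)\leq Ne-\varepsilon^2N\max\Big\{\frac\delta8,\ c_1-c_2\sqrt\delta\Big\}.
\end{equation*}
The maximum is bounded below by a positive constant, uniformly in $\delta\geq0$.
\end{proof}

\begin{proof}[Proof of the estimate used in Corollary \ref{monocor}(b)]
Let $u_1,u_2,u_3$ be orthonormal eigenvectors of $\Lambda^{-1}a\Lambda^{-1}$, with eigenvalues $\lambda_j>0$. Let $B_j$ be the mode spanned by $\bar u_j$. These modes are obtained from Bob's original ones by a passive transformation. For $\zeta\in\{1,i\}$, consider the phase space vector
\begin{equation*}
\ell_\zeta=\big(-\lambda_j\zeta\,\Lambda u_j,\ \bar\zeta\,\bar u_j\big)\,,
\end{equation*}
which is supported on $AB_j$. The form \eqref{form} vanishes on it. Moreover $V_\varepsilon=\id+2H+2[k]+O(\varepsilon^2)$, with $2H^-=\varepsilon\sX(\Lambda)+O(\varepsilon^3)$. So the quadratic form of $V_\varepsilon-\id$ at $\ell_\zeta$ is $-2\varepsilon\lambda_j|\Lambda u_j|^2+O(\varepsilon^2)$.

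Let $\gamma'$ be any pure CM below the $AB_j$ block of $V_\varepsilon$. Both $\gamma'$ and its inverse $\Omega\gamma'\Omega^T$ are at most $\id+O(\varepsilon)$. Thus $\gamma'=\id+2T'+O(\varepsilon^2)$, where the Cayley transform $T'$ is $O(\varepsilon)$ and has $T'^+=0$. Let $b\in\mathbb C^3$ be the off-diagonal block of $T'^-$. The diagonal blocks of $T'^-$ contribute opposite amounts at $\ell_1$ and $\ell_i$. The average over $\zeta$ of the quadratic form of $\gamma'-\id$ is therefore $-4\lambda_j\re(\Lambda u_j)^\dagger b+O(\varepsilon^2)$. Comparing with $V_\varepsilon$ gives $|b|\geq\frac\varepsilon2|\Lambda u_j|-O(\varepsilon^2)$, and so
\begin{equation*}
\tfrac12\cI(\gamma')=2|b|^2+O(\varepsilon^3)\geq\tfrac12\varepsilon^2|\Lambda u_j|^2-O(\varepsilon^3)\,.
\end{equation*}
Minimize over $\gamma'$ and sum over $j$. Since $\sum_j|\Lambda u_j|^2=\Tr\Lambda^2=14$, we obtain $\sum_j\cE_2(A:B_j)\geq7\varepsilon^2-O(\varepsilon^3)$.
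\end{proof}

\end{document}
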